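# On the choice of the parameters of FISTA: all the guarantees at once, up to a sublinear delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** FISTA minimizes a sum $F=f+g$ of convex functions, where $\nabla f$ is $L$-Lipschitz. Each admissible sequence of its parameters yields a bound on a weighted sum of the errors $w_n=F(x_n)-\min F$. The sequence giving the best bound on $w_n$ does not give the best bound on $\sum nw_n$, and we ask whether one has to choose.

We build one adaptive method which satisfies all these bounds at once, with the constant halved, after a delay of $o(n)$ iterations. It uses $L$, and its $n$-th iteration evaluates $(f,\nabla f)$ once and $g$ and its proximal map $O(\log^4n)$ times. When only the evaluations of $(f,\nabla f)$ are counted, it is minimax optimal up to the delay among deterministic methods in infinite dimension, simultaneously for every nondecreasing function of the error sequence. In particular it attains the optimal asymptotic constants for both $n^2w_n$ and $\sum nw_n$. No scheme whose iterates are gradient steps from extrapolations with prescribed coefficients attains both.

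## Introduction

Consider, in a real Hilbert space $\mathcal H$, the problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1}$$
where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and l.s.c. We assume that there is a minimizer $x^*$. We write $R=\|x_0-x^*\|$ for its distance to the starting point and $w_n=F(x_n)-F(x^*)$ for the errors of an algorithm.

The FISTA algorithm of Beck and Teboulle [3] depends on a sequence $(t_n)$. Chambolle and Dossal [6] showed that for $t_n=(n+a-1)/a$,
$$n^2w_n\le\frac{a^2}{2}LR^2\quad(a\ge2),\qquad\sum_n nw_n\le\frac{a^2}{2(a-2)}LR^2\quad(a>2).\tag{2}$$
The first bound is best at $a=2$, where the second is lost, and the second is best at $a=4$. They point out this tension, and their experiments single out no best sequence. The iterates are now known to converge for $a=2$ as well [5, 18], but for the corresponding differential equation the summability does fail [26]. Examples of slow convergence for particular dynamics are given in [27, 29].

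We ask whether this tension belongs to problem (1) or only to the algorithm. *Can one method be optimal for the last error, for $\sum nw_n$, and for every other way of scoring the sequence $(w_n)$?* Running $k$ schemes side by side does not answer this, since it multiplies the constants by $k^2$.

The exact results that we know of treat one final error at a time. For $g=0$, the optimized gradient method [10, 19, 20] has $w_n\le(1+o(1))LR^2/n^2$, and Drori proved the matching lower bound [7], see also [8]. OptISTA [17] has the same leading constant for (1) at a prescribed horizon. The methods with memory of [12, 14, 16] adapt the final guarantee to the observed data. Methods with exact subspace searches share their guarantees with many fixed-step schemes [9], but a search is not a single oracle call.

We show that the answer is yes, up to a delay of $o(n)$ iterations, when cost is measured in calls to $f$. We also show that the answer is no for FISTA-type schemes with prescribed coefficients, however long their memory.

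The first section fixes the notation. The second states the main bound and deduces the optimality of the method. The third constructs the method, and the last deals with prescribed coefficients.

## 1 Notation and definitions

A *first-order method* knows $x_0$, $L$ and $g$. At each iteration it chooses a point $y$ and receives $f(y)$ and $\nabla f(y)$. After $n$ such calls it outputs a point $x_n$. All methods are deterministic. A problem is *smooth* if $g=0$.

We set $F^*=F(x^*)$ and $v(z)=\frac12\|z-x^*\|^2$. The forward-backward map is
$$T(y)=\operatorname{Prox}_{g/L}\big(y-\nabla f(y)/L\big).$$
In the proofs we take $L=1$, which amounts to replacing $F$ by $F/L$.

The Moreau envelope of a proper convex l.s.c. function $h$ is the convex function
$$M_\tau h(z)=\min_\zeta\ h(\zeta)+\frac{\|\zeta-z\|^2}{2\tau}.$$
The minimum is attained at $\operatorname{Prox}_{\tau h}(z)$. The function $M_1h$ has the same minimum and minimizers as $h$, and its gradient $z-\operatorname{Prox}_h(z)$ is $1$-Lipschitz.

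A sequence $(t_n)_{n\ge0}$ of nonnegative numbers is *admissible* if $t_0=0$ and
$$\rho_n:=t_{n-1}^2-t_n^2+t_n\ge0\qquad(n\ge1).$$
This forces $t_n\le t_{n-1}+1$, hence $t_n\le n$. Replacing $t_n$ by $0$ for $n>N$ preserves admissibility and turns $\rho_{N+1}$ into $t_N^2$. We call this *truncation at $N$*.

A *curve* is a nonincreasing sequence $b=(b_n)_{n\ge0}$ of nonnegative numbers. Its *energy* is
$$E(b)=\sum_{n\ge0}\frac{b_n^2}{b_n-b_{n+1}},$$
with $0/0=0$ and $c/0=+\infty$ for $c>0$. Each term is at least $b_n$, so a curve of finite energy tends to $0$.

## 2 Some results on the sequence of errors

The bounds (2) come from the following result.

**Theorem 1** ([6, Thm. 2]). *Let $(t_n)$ be admissible, with $t_1=1$ and $t_n\ge1$ for $n\ge1$. FISTA, run with this sequence and the step $1/L$, satisfies for all $N\ge2$*
$$t_{N+1}^2w_{N+1}+\sum_{n=1}^N\rho_{n+1}w_n\le\frac{LR^2}{2}.$$

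Here the algorithm depends on the sequence. In our main result it does not.

**Theorem 2.** *There are a first-order method $\mathcal U$ and a sequence of integers $\sigma(n)=n+o(n)$ with the following property. On every problem (1), the errors of $\mathcal U$ have a nonincreasing majorant $\bar w_n\ge w_n$ such that, for every admissible sequence $(t_n)$,*
$$\sum_{n\ge1}\rho_{n+1}\,\bar w_{\sigma(n)}\le\frac{LR^2}{4}.\tag{3}$$
*At iteration $n$, the method stores $O(\log^2n)$ points and evaluates $g$ and its proximal map $O(\log^4n)$ times.*

By truncation, (3) contains the terminal term of Theorem 1. The method needs neither $R$, nor $F^*$, nor a horizon. Theorem 2 is proved in Section 3. Its first consequence is that one need not choose between the two criteria in (2).

**Corollary 1.** *The method $\mathcal U$ satisfies, as $N\to\infty$ and uniformly over all problems (1),*
$$N^2w_N\le(1+o(1))LR^2,\qquad\sum_{n\ge N}nw_n\le(2+o(1))LR^2.\tag{4}$$
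*If $\dim\mathcal H=\infty$, no first-order method improves either constant, even on smooth problems.*

The optimality of the constant $1$ is Drori's result [7]. The next theorem compares whole error sequences.

**Theorem 3.** *Let $(w_n)$ be the errors of $\mathcal U$ on any problem (1), and let $\mathcal A$ be any first-order method on an infinite-dimensional Hilbert space. There is a smooth problem, with the same $L$ and with a minimizer within distance $R$ of the starting point, on which the errors $w'_n$ of $\mathcal A$ satisfy*
$$w'_n\ge w_{\sigma(n+1)}\qquad\text{for all }n\ge0.$$

Let $\mathcal J$ be any function of the error sequence which is nondecreasing in its terms, linear or not. By Theorem 3, for given $L$ and $R$, the worst value of $\mathcal J\big((w_{\sigma(n+1)})_n\big)$ for $\mathcal U$ is at most the minimax value of $\mathcal J$. This holds even if the competing method is designed for $\mathcal J$ and knows $R$.

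The proof needs two lemmas. The first uses the classical maxima of affine functions of [23], smoothed as in [15].

**Lemma 1.** *Let $b$ be a curve, $(e_j)_{j\ge0}$ an orthonormal family, and $\xi_j=\sqrt{b_j-b_{j+1}}\,e_j$. For $N\in\mathbb N\cup\{\infty\}$ set*
$$h_N(x)=\sup_{j\le N}\big(b_j+\langle\xi_j,x\rangle\big),\qquad f_N=M_1h_N.$$

*(i) If $n\le N$ and $y\perp e_j$ for all $j\ge n$, then $f_N(y)=f_n(y)\ge b_{n+1}$ and $\nabla f_N(y)=\nabla f_n(y)\in\operatorname{span}(e_0,\dots,e_n)$.*

*(ii) If $E(b)<\infty$, then $f_\infty$ has minimum $0$, attained at a point of squared norm $E(b)$. Given a first-order method started at $0$ in infinite dimension, one can choose $(e_j)$ so that its outputs satisfy $f_\infty(x_n)\ge b_{n+1}$ for all $n$.*

*Proof.* (i) Let $p=\operatorname{Prox}_{h_n}(y)$. Then $y-p$ is a convex combination of $\xi_0,\dots,\xi_n$. Hence $p\perp e_j$ for $j>n$, and $\langle\xi_n,p\rangle\ge-\|\xi_n\|^2$. For $j>n$ this gives
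$$h_n(p)\ge b_{n+1}\ge b_j+\langle\xi_j,p\rangle .$$
Thus $h_N(p)=h_n(p)$. Since $h_N\ge h_n$, we also have $p=\operatorname{Prox}_{h_N}(y)$, and (i) follows.

(ii) As $b_j\to0$ and $\xi_j\to0$, we have $h_\infty\ge0$. Every affine piece vanishes at $-\sum_{\xi_j\ne0}b_j\xi_j/\|\xi_j\|^2$, and this point has squared norm $E(b)$.

The output $x_n$ and the next query $y_n$ depend only on the first $n$ answers. Choose $e_n$ orthogonal to $e_0,\dots,e_{n-1}$ and to all $x_k,y_k$ with $k\le n$, and answer the query $y_n$ with $f_n$. By (i), all the answers are those of $f_\infty$, and $f_\infty(x_n)\ge b_{n+1}$. ∎

The second lemma identifies the numbers $\rho_n$ as the Lagrange multipliers of an obstacle problem for the energy.

**Lemma 2.** *Let $\varepsilon_n\ge0$ satisfy $4\sum_{n\ge1}\rho_{n+1}\varepsilon_n\le C$ for every admissible sequence. Then there is a curve $b$ with $E(b)\le C$ and $b_n\ge\varepsilon_n$ for all $n\ge1$.*

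*Proof.* Fix $N\ge1$ and minimize
$$E_N(b)=\sum_{n=1}^N\frac{b_{n-1}^2}{b_{n-1}-b_n}$$
over $b_0>\dots>b_N$, subject to $b_n\ge\varepsilon_n+N^{-3}$ for $1\le n\le N$. On a sublevel set, $b_0$ is bounded above and the gaps are bounded away from $0$, so a minimizer exists.

At this minimizer, put $t_n=b_{n-1}/\big(2(b_{n-1}-b_n)\big)$ for $1\le n\le N$, and $t_n=0$ otherwise. Then
$$\frac{\partial E_N}{\partial b_n}=4\rho_{n+1}\qquad(0\le n\le N).$$
By minimality these derivatives are nonnegative, so $(t_n)$ is admissible. They vanish for $n=0$ and wherever the constraint is inactive. Since $E_N$ is homogeneous of degree one and $\sum\rho_n=\sum t_n\le N^2$, Euler's identity gives
$$E_N(b)=4\sum_{n=1}^N\rho_{n+1}(\varepsilon_n+N^{-3})\le C+\frac4N .$$
All coordinates are at most $C+4$. Take a coordinatewise limit along a subsequence $N\to\infty$. Each term of the energy is lower semicontinuous, so the limit is the required curve. ∎

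*Proof of Theorem 3.* By (3), Lemma 2 applies to $\varepsilon_n=\bar w_{\sigma(n)}$ with $C=R^2$. Apply Lemma 1(ii) to the resulting curve, after translating the starting point to $0$. ∎

*Proof of Corollary 1.* Take $t_n=(n+1)/2$ for $n\ge1$, truncated at $N$. Then (3) gives $\bar w_{\sigma(N)}\le R^2/(N+1)^2$. The first bound follows because $\bar w$ is nonincreasing and $\sigma(N)\sim N$.

For $t_n=n/4$ we have $\rho_{n+1}\ge n/8$, so $\sum n\bar w_{\sigma(n)}\le2R^2$. With $d_m=\bar w_m-\bar w_{m+1}\ge0$,
$$\sum_{n\ge N}n\bar w_n=\sum_{m\ge N}d_m\sum_{n=N}^mn,\qquad\sum_{n\ge1}n\bar w_{\sigma(n)}=\sum_md_m\sum_{n:\,\sigma(n)\le m}n .$$
The last inner sum is equivalent to $m^2/2$, which gives the second bound.

For optimality we use Lemma 1(ii). The curve $b_n=1/(n+1)$, set to $0$ for $n>N+1$, has $E(b)\sim N$ and $b_{N+1}\sim1/N$. The curve $b_n=1/(n+1)^2$, set to $0$ for $n>m$, has $E(b)\sim\frac12\log m$ and $\sum_{n\ge N}nb_{n+1}\sim\log m$ as $m\to\infty$ with $N$ fixed. ∎

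## 3 Construction of the method

The method keeps a list of guesses for $F^*$ and for the current parameter $t$. Each pair of guesses proposes a FISTA-like extrapolated point, and one weighted average of the proposals is queried. Unfavorable updates are refused, so no pair ever loses ground. The weights ensure that, over many iterations, every pair obtains almost the progress it would be guaranteed if it chose all the queries.

Several ingredients are borrowed. Guessing $F^*$ is the principle of level methods [21, 22]. The weighted query follows the idea of Blackwell [4], and sharing one gradient among many step sizes is as in [11]. The weights come from the lower barrier of Batson, Spielman and Srivastava [2]. Long proximal steps on an auxiliary point are used in [17, 28].

For $y\in\mathcal H$ define
$$\psi_y(\zeta)=f(y)+\langle\nabla f(y),\zeta-y\rangle+g(\zeta),\qquad\Phi(y)=M_1\psi_y(y).$$
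The function $\Phi$ is the forward-backward envelope of [25]. We have $\psi_y\le F$, and $F(Ty)\le\Phi(y)$ by the descent lemma. The point $z^+=\operatorname{Prox}_{\tau g}(z-\tau\nabla f(y))$ minimizes the $1$-strongly convex function $\tau\psi_y+\frac12\|\cdot-z\|^2$. Comparing with the value at $x^*$ gives
$$v(z)-v(z^+)\ge\tau\big(M_\tau\psi_y(z)-F^*\big).\tag{5}$$

At any time, the *record point* $\bar y$ is a queried point with the smallest value of $\Phi$. We set
$$\beta=\Phi(\bar y),\qquad\bar x=T\bar y,\qquad\bar q=\nabla f(\bar y)+\bar x-\bar y .$$
After $n$ calls the method outputs $x_n=\bar x$, and we put $\bar w_n=\beta-F^*$. This is a nonincreasing majorant of $w_n$.

### 3.1 Two estimates

Given $z\in\mathcal H$ and $\tau\ge1$, let
$$t=\frac{\tau+1}2,\qquad\tilde z=\operatorname{Prox}_{\tau g}(z-\tau\bar q),\qquad\hat z=\tilde z+\frac t\tau(z-\tilde z),$$
and define the *proposal*
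$$Y(z,\tau)=\Big(1-\frac1t\Big)\bar x+\frac1t\hat z .$$
It requires no new call to $f$. When $g=0$ we have $\hat z=z$, and this is the extrapolation of FISTA.

**Lemma 3.** *For every $y\in\mathcal H$,*
$$M_1\psi_y\big(Y(z,\tau)\big)\le\Big(1-\frac1t\Big)\beta+\frac1tM_\tau\psi_y(z).$$

*Proof.* Write $\psi=\psi_y$, $q=\nabla f(y)$ and $e=\nabla f(\bar y)-q$. By [24, Thm. 2.1.5], $f(\bar y)\ge f(y)+\langle q,\bar y-y\rangle+\frac12\|e\|^2$. Hence
$$\beta-\psi(\bar x)\ge\tfrac12\|e\|^2+\langle e,\bar x-\bar y\rangle+\tfrac12\|\bar x-\bar y\|^2=\tfrac12\|q-\bar q\|^2.\tag{6}$$

Let $\zeta=\operatorname{Prox}_{t\psi}(\hat z)$, $u=(\hat z-\zeta)/t$ and $\tilde u=(z-\tilde z)/\tau$. Then $u-q\in\partial g(\zeta)$, $\tilde u-\bar q\in\partial g(\tilde z)$ and $\zeta-\tilde z=t(\tilde u-u)$. The monotonicity of $\partial g$ gives $\|u-\tilde u\|\le\|q-\bar q\|$.

Since $u\in\partial\psi(\zeta)$ and $z-\zeta=(t-1)\tilde u+tu$,
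$$\begin{aligned}M_\tau\psi(z)&\ge\psi(\zeta)+\langle u,z-\zeta\rangle-\tfrac\tau2\|u\|^2\\&=\psi(\zeta)+\tfrac t2\|u\|^2+(t-1)\big(\langle u,\tilde u\rangle-\tfrac12\|u\|^2\big)\\&\ge\psi(\zeta)+\tfrac t2\|u\|^2-\tfrac{t-1}2\|q-\bar q\|^2 .\end{aligned}$$
Finally $Y-u=(1-1/t)\bar x+\zeta/t$, so by convexity
$$M_1\psi(Y)\le\psi(Y-u)+\tfrac12\|u\|^2\le\Big(1-\frac1t\Big)\psi(\bar x)+\frac1t\Big(\psi(\zeta)+\frac t2\|u\|^2\Big).$$
The last two inequalities and (6) prove the lemma. ∎

The second estimate concerns a game between at most $K$ *candidates*. In each round we choose weights $\pi_i\ge0$. The candidates then receive *returns* $r_i\ge0$, about which we only know that
$$\sum_i\pi_ir_i\ge\sum_i\pi_i.\tag{7}$$
Candidates may leave the game between rounds, and sums run over those present.

Fix an integer $p\ge1$ and let $\delta=p/(p+1)$. Each candidate has a credit $c_i$, initially $2pK$. In each round we set
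$$c_i'=c_i-\delta,\qquad D=\sum_i\Big(\frac1{c'_i}-\frac1{c_i}\Big),\qquad\pi_i=\Big(\frac1{D\,c_i'^{\,2}}-\frac1{c'_i}\Big)_+,\tag{8}$$
and after the round we replace $c_i$ by $c'_i+r_i$.

**Lemma 4.** *As long as some candidate is present, rule (8) is well defined and $\sum\pi_i\ge1$. A candidate present during the first $m$ rounds has total return at least $m\delta-2pK$.*

*Proof.* We show by induction that $c_i>0$ and $\sum1/c_i\le1/(2p)$. This holds initially and is preserved by departures. It implies $c'_i\ge c_i/2$, so $\sum1/c'_i\le1/p$. Moreover $0<D\le\delta\sum1/c_i'^{\,2}$. Therefore
$$\sum\pi_i\ge\frac1\delta-\frac1p=1.$$

The function $\varphi_i(r)=1/c_i'-1/(c'_i+r)$ is concave, increasing, and zero at $0$. If $\pi_i>0$, then $\varphi_i(1/\pi_i)=D$. So in all cases $\varphi_i(r)\ge D\min(1,\pi_ir)$. By (7), $\sum\varphi_i(r_i)\ge D$, which means that $\sum1/c_i$ does not increase.

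The bound on the total return expresses the positivity of the final credit. ∎

### 3.2 The algorithm

**Initialization.** Query $x_0,Tx_0,\dots,T^{252}x_0$. Let $\beta_0$ be the record value at that time, and set
$$z^0=T^{252}x_0,\qquad u_0=z^0-Tz^0,\qquad\kappa=\|u_0\|^2 .$$
Write $W_0=\beta_0-F^*$. Applying (5) with $\tau=1$ and $z=y$ at each query gives
$$v(x_0)-v(z^0)\ge252\,W_0,\qquad\langle u_0,z^0-x^*\rangle\ge W_0+\kappa/2.\tag{9}$$
If $\kappa=0$, then $W_0=0$ and there is nothing more to do. We assume $\kappa>0$.

A *cell* is an interval $C=(\ell-d,\ell]$ of possible values of $F^*$, carrying a point $z_C\in\mathcal H$. The *root cells* are
$$C_0=(\beta_0-\kappa,\beta_0],\qquad C_k=(\beta_0-2^k\kappa,\ \beta_0-2^{k-1}\kappa]\quad(k\ge1),$$
and $C_k$ initially carries $z^{(k)}=z^0-2^{k-1}u_0$. They partition $(-\infty,\beta_0]$. If $F^*\in C_k$, then
$$v(x_0)-v(z^{(k)})\ge(252+2^{k-2})W_0+\kappa/8.\tag{10}$$
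Indeed, with $\tau=2^{k-1}$, (9) gives $v(z^0)-v(z^{(k)})\ge\tau W_0+\tau(1-\tau)\kappa/2$. This suffices for $k=0$. For $k\ge1$ we also use $W_0\ge\tau\kappa$.

**Stages.** The method proceeds in stages $j=1,2,\dots$, with
$$p=p_j=3+\lfloor\log j\rfloor,\qquad\eta_j=2^{-12}j^{-5}\kappa .$$
At the start of stage $j$, add to the list of cells every root $C_k$ with $2^k\le2^{10}j^4$ which has not yet been added. Then apply the following two rules until neither applies.

1. Discard any cell contained in $(\beta,+\infty)$.
2. Halve any cell $(\ell-d,\ell]$ with $d>\max(\beta-\ell,\eta_j)/p$. Both halves inherit its point.

The candidates of the stage are the pairs $i=(C,\tau)$, where $C$ is a cell and
$$\tau\in\mathcal T_j:=\{(1+1/p)^k:k\in\mathbb N\}\cap[1,24j^2].$$

We now count them. The cell lengths are powers of $2$ times $\kappa$ and lie between $\eta_j/(2p)$ and $2^9j^4\kappa$. So there are at most $23+\log_2(j^9p)$ different lengths.

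A non-root cell of length $d$ comes from a parent which was halved when the record was no smaller and $p$ was no larger. Its upper endpoint therefore lies in $(\beta-(2p+1)d,\ \beta+d)$. Counting the roots too, there are at most $2p+4$ cells of each length. Thus the number of candidates is at most
$$K_j:=(2p+4)\big(23+\log_2(j^9p)\big)\big(1+p\log_2(24j^2)\big).$$
Stage $j$ lasts
$$m_j=\Big\lceil\Big(1+\frac1p\Big)\Big((j+9)\frac{p+1}{p-2}+2pK_j\Big)\Big\rceil\tag{11}$$
iterations. These form a fresh game as in Lemma 4, with $K=K_j$.

**One iteration.** For a candidate $i=(C,\tau_i)$, let $\ell_i$ be the upper endpoint of $C$, and let $t_i=(\tau_i+1)/2$. The candidate is present as long as $\ell_i<\beta$. If none is present, query $\bar y$ again. Otherwise perform the following steps, in which $\beta$ is the record before the query.

1. Compute the weights (8) and query
$$y=\sum_i\lambda_iY(z_C,\tau_i),\qquad\lambda_i=\frac1Z\,\frac{\pi_it_i}{\beta-\ell_i},$$
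where $Z>0$ is such that $\sum\lambda_i=1$.
2. For each present candidate let $\mu_i=M_{\tau_i}\psi_y(z_C)$. For each cell with present candidates let
$$\Gamma_C=\max_{i=(C,\tau_i)}\tau_i(\mu_i-\ell_i)_+ .$$
If $\Gamma_C>0$, replace $z_C$ by $\operatorname{Prox}_{\tau g}(z_C-\tau\nabla f(y))$, where $\tau$ attains the maximum.
3. Update the record, which decreases by $\Delta=(\beta-\Phi(y))_+$. Give the candidates the returns
$$r_i=\frac{\Gamma_C/\tau_i+t_i\Delta}{\beta-\ell_i}\ \ge0 .\tag{12}$$

These returns satisfy (7). Indeed, the convexity of $M_1\psi_y$ and Lemma 3 give
$$\Delta\ge\beta-\Phi(y)\ge\sum_i\lambda_i\frac{\beta-\mu_i}{t_i}.$$
Since $\Gamma_C/\tau_i\ge\mu_i-\ell_i$, it follows that
$$\sum_i\pi_i(r_i-1)\ge Z\sum_i\lambda_i\Big(\Delta-\frac{\beta-\mu_i}{t_i}\Big)\ge0 .$$

### 3.3 Proof of Theorem 2

Let $W_j$ be the value of $\beta-F^*$ at the end of stage $j$. A cell containing $F^*$ is never discarded. We first estimate the progress of such a cell during one stage.

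**Lemma 5.** *Suppose that a cell $C$ of stage $j$ contains $F^*$. Let $z^-$ and $z^+$ be its points at the start and at the end of the stage. Then for every $s\in[j+8,12j^2]$,*
$$v(z^-)-v(z^+)\ge2\big[(j+8)sW_j-s^2(W_{j-1}-W_j)\big]-\frac{\kappa}{16j^2}.$$

*Proof.* Let $\ell\ge F^*$ be the upper endpoint of $C$, and let $\Gamma\ge0$ be the sum of the numbers $\Gamma_C$ over the stage. By (5), $v(z^-)-v(z^+)\ge\Gamma$.

The right side of the claimed inequality is nonpositive if $W_{j-1}\ge2W_j$. It is also nonpositive if $W_j\le\eta_j$, because $2(j+8)s\le216j^3$.

In the remaining case, the halving rule gives
$$\ell-F^*\le\max(W_{j-1},\eta_j)/p\le2W_j/p .$$
Hence $\beta-\ell\ge(1-2/p)W_j>0$ throughout the stage, and the candidates of $C$ never leave. By Lemma 4, (11) and (12), every $\tau\in\mathcal T_j$ satisfies
$$\frac\Gamma\tau+\frac{\tau+1}2(W_{j-1}-W_j)\ge(j+9)\Big(1+\frac1p\Big)W_j .$$
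Choose the largest $\tau\in\mathcal T_j$ with $\tau\le2s-1$. Then $(1+1/p)\tau\ge2s-1$ and $\tau(\tau+1)/2\le2s^2$. Multiply the inequality by $\tau$ and use $(2s-1)(j+9)\ge2s(j+8)$. ∎

*Proof of Theorem 2.* Let $N_j=j(j+1)/2$ and define
$$\sigma(n)=253+m_1+\dots+m_j\qquad\text{for }N_{j-1}<n\le N_j .$$
For these $n$ we have $\bar w_{\sigma(n)}=W_j$. Since $K_j=O(\log^4j)$, we have $m_j=j+O(j/\log j)$, and so $\sigma(n)=n+O(n/\log n)$. Stage $j$ has $O(\log^2j)$ cells and uses at most $2K_j+1$ proximal steps per iteration. It remains to prove (3).

Fix an admissible sequence and let $\theta_j=t_{N_{j-1}+1}\le j^2$. Since $t_{n+1}\le t_n+1$,
$$P_j:=\sum_{N_{j-1}<n\le N_j}\rho_{n+1}\le\theta_j^2-\theta_{j+1}^2+j\theta_j+j^2 .$$
Set $s_j=\sqrt{\theta_j^2+(j+4)^3}$. Then $j+8\le s_j\le12j^2$ and $s_1^2\le126$. As $(j+8)^2=j^2+16(j+4)$, the Cauchy–Schwarz inequality gives
$$(j+8)s_j\ge j\theta_j+4(j+4)^2\ge j\theta_j+j^2+(j+5)^3-(j+4)^3 .$$
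Therefore $P_j\le(j+8)s_j+s_j^2-s_{j+1}^2$. Put
$$Q_j=(j+8)s_jW_j-s_j^2(W_{j-1}-W_j).$$
Summation by parts gives, for every $J$,
$$\sum_{j=1}^JP_jW_j\le126\,W_0+\sum_{j=1}^JQ_j.\tag{13}$$

Let $C_k$ be the root containing $F^*$, and let $j_0$ be the stage at which it is added. Then $2^k>2^{10}(j_0-1)^4$. Since $2Q_j\le216j^3W_0$,
$$2\sum_{j<j_0}Q_j\le216(j_0-1)^4W_0\le2^{k-2}W_0 .$$
From stage $j_0$ on, follow the cell containing $F^*$. Its point is inherited at each halving, so the inequalities of Lemma 5 telescope. For $J\ge j_0$,
$$2\sum_{j=j_0}^JQ_j\le v(z^{(k)})+\kappa/8 .$$
Together with (13) and (10), this gives $2\sum_jP_jW_j\le v(x_0)=R^2/2$, which is (3). ∎

The constants have not been optimized, and we do not propose $\mathcal U$ as a practical algorithm. The delay can be traded against the number of candidates. The same proof with $p_j=3+\lfloor j^{1/4}\rfloor$ gives $\sigma(n)=n+O(n^{7/8}\log^2n)$, at the cost of $O(n^{1/4}\log^2n)$ proximal steps per iteration.

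## 4 Schemes with prescribed coefficients

On smooth problems, consider the schemes
$$y_n=x_0-\frac1L\sum_{k<n}\alpha_{n,k}\nabla f(y_k),\qquad x_{n+1}=T(y_n),\tag{14}$$
where the real numbers $\alpha_{n,k}$ do not depend on the problem. This class contains FISTA with step $1/L$ and any sequence $(t_n)$. It also contains the primary sequence of the optimized gradient method, which satisfies the first bound in (4) [20].

Uniqueness of exactly optimal fixed-step methods at a given horizon is studied in [13]. The next theorem assumes only asymptotic optimality.

**Theorem 4.** *There is an absolute constant $C>2$ with the following property. Suppose that a scheme (14) satisfies $n^2w_n\le(1+o(1))LR^2$ uniformly over smooth problems of all finite dimensions. Then for every $N_0$ there is such a problem, with $R>0$, on which*
$$\sum_{n\ge N_0}nw_n\ge C\,LR^2 .$$

Let $S_{n+1}=1+\sum_{k<n}\alpha_{n,k}$. On a linear function of slope $\xi$, the scheme gives $x_n=x_0-S_n\xi$. The functions of Lemma 1 split orthogonally into a linear part and a remainder, and a scheme (14) treats the two separately. Any progress it makes on the linear part must then be paid for on the remainder.

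**Lemma 6.** *Let $b_0>\dots>b_{N+1}\ge0$, and put*
$$I_k=\sum_{j=0}^N\frac{b_j^k}{b_j-b_{j+1}}\qquad(k=0,1,2).$$
*There is a smooth problem in $\mathbb R^{N+1}$, with $L=1$ and $R^2=I_2-I_1^2/I_0$, on which every scheme (14) satisfies*
$$w_n\ge b_{n+1}+\frac{S_n-I_1}{I_0}\qquad(1\le n\le N).\tag{15}$$

*Proof.* In the notation of Lemma 1, let
$$\bar\xi=\frac1{I_0}\sum_{j\le N}\frac{\xi_j}{\|\xi_j\|^2}.$$
Then $\langle\xi_j,\bar\xi\rangle=\|\bar\xi\|^2=1/I_0$ for all $j\le N$. Hence $\tilde h=h_N-\langle\bar\xi,\cdot\rangle$ and $\tilde f=M_1\tilde h$ are invariant under translations along $\bar\xi$, and
$$f_N=\tilde f+\langle\bar\xi,\cdot\rangle-\tfrac12\|\bar\xi\|^2 .$$

Run the scheme from $0$ on $f_N$ and on $\tilde f$. By induction, the two queries at each step differ by a multiple of $\bar\xi$, and the two gradients differ by $\bar\xi$. The outputs thus satisfy $x_n=\tilde x_n-S_n\bar\xi$, with $\tilde x_n\perp\bar\xi$. By Lemma 1(i) and induction, $x_n\in\operatorname{span}(e_0,\dots,e_{n-1})$. Therefore
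$$b_{n+1}\le f_N(x_n)\le\tilde f(\tilde x_n)-S_n/I_0 .$$

Averaging the affine pieces of $\tilde h$ with the weights $1/(I_0\|\xi_j\|^2)$ gives $\tilde h\ge I_1/I_0$. Equality holds at
$$-\sum_{j\le N}\Big(b_j-\frac{I_1}{I_0}\Big)\frac{\xi_j}{\|\xi_j\|^2},$$
whose squared norm is $I_2-I_1^2/I_0$. So $\tilde f$ is the required function. ∎

*Proof of Theorem 4.* We first show that $S_n\sim n^2/4$. For $b_j=1/(j+1)$ we have
$$I_0\sim N^3/3,\qquad I_1\sim N^2/2,\qquad I_2\sim N,\qquad R^2\sim N/4 .$$
The assumption gives $w_N\le(1+o(1))/(4N)$, and then (15) yields
$$S_N\le I_1+I_0(w_N-b_{N+1})\le\big(\tfrac14+o(1)\big)N^2 .$$

For the reverse inequality, let $\varepsilon=2/N^2$ and $f=M_1\max(0,\varepsilon\,\cdot)$ on $\mathbb R$, with $x_0=1$ and $x^*=0$. Then $f(x)=\varepsilon x-\varepsilon^2/2$ for $x\ge\varepsilon$. For large $N$, the upper bound on $(S_n)$ keeps $y_0,\dots,y_{N-1}$ and $x_N$ in this region. Hence
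$$N^2w_N=2-4S_N/N^2+o(1),$$
and the assumption gives $S_N\ge(\frac14-o(1))N^2$.

We now apply Lemma 6 to a second curve. Let $\nu\in(1,2)$ and let $m$ be a multiple of $10$. Set
$$b_j=\Big(\frac m{j+1}\Big)^\nu\quad(0\le j<m),\qquad b_{m-1+k}=1-\frac{10k}m\quad\Big(0\le k\le\frac m{10}\Big),$$
so that $N=11m/10-2$. As $m\to\infty$, $I_k/m^2$ tends to $\iota_k$, where
$$\iota_0=\frac1{\nu(\nu+2)}+\frac1{100},\qquad\iota_1=\frac1{2\nu}+\frac1{200},\qquad\iota_2=\frac1{\nu(2-\nu)}+\frac1{300}.$$
Moreover, for fixed $N_0\ge1$,
$$\frac1{m^2}\sum_{n=N_0}^Nnb_{n+1}\to\frac1{2-\nu}+\frac1{20}+\frac1{600}.$$
Inserting $S_n\sim n^2/4$ in (15), we obtain
$$\liminf_{m\to\infty}\frac1{m^2}\Big(\sum_{n=N_0}^Nnw_n-2R^2\Big)\ge-\frac1\nu+\frac9{200}+\frac{2\iota_1^2-\frac12(1.1)^2\iota_1+\frac1{16}(1.1)^4}{\iota_0}.$$

The right side is continuous at $\nu=2$, where it equals
$$-0.455+\frac{0.06728125}{0.135}>0.04 .$$
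Fix $\nu<2$ for which it is positive. Since $R^2/m^2\le\iota_2+o(1)$, the theorem follows, with a constant $C>2$ that depends neither on the scheme nor on $N_0$. ∎

The constant $C$ obtained in this way is close to $2$, but other criteria show a larger gap. Under the assumption of Theorem 4, take $b_j=1/(j+1)$ in (15). On this one function,
$$N^2w_N\ge(1-o(1))R^2\qquad\text{and}\qquad\sum_{n<N}nw_n\ge\big(\tfrac74-o(1)\big)R^2 .$$
For $t_n=n/3$ truncated at $N$, the sum $\sum\rho_{n+1}w_n$ is then at least $\frac{11}9-o(1)$ times the right side of (3).

We do not know whether Theorem 4 holds with every finite $C$, nor how small the delay $\sigma(n)-n$ in Theorem 2 can be.
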